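# Uniform Consistency and Rates for Nonparametric Regression on the Infinite Past of a Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a data-driven tuning rule for the estimator of Linton and Sancetta (2009), used with a triangular kernel. The resulting estimator of the distribution of $X_0$ given $X_{-1},X_{-2},\dots$ is uniformly strongly consistent for every stationary sequence in $\mathbb R^v$ whose conditional marginals have atoms only in a fixed countable set. No smoothness, ergodicity or bandwidth condition is needed. Under an exponential moment and a Hölder condition with geometrically fading memory, the same estimator converges almost surely at the rate $\exp(-c\sqrt{\log n})$, up to logarithmic factors and without mixing. The constant $c$ is explicit, and no estimator can improve it over this class.

## 1 Introduction

The conditional law $Q=\Pr(X_0\in\cdot\mid X_{-1},X_{-2},\dots)$ of a stationary sequence can be learned from one trajectory. Ornstein (1978) proved this for finite alphabets, Algoet (1992) extended it to Polish spaces, and Morvai, Yakowitz and Györfi (1996) found a simple construction based on recurrence times. These estimators converge almost surely in the weak topology and need enormous samples. Morvai, Yakowitz and Algoet (1997) used the data more efficiently and proved convergence in mean. Yakowitz et al. (1999) asked for universal procedures that also converge as fast as possible when the process happens to be well behaved.

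A second literature studies rates. For independent functional covariates, Mas (2012) and Chagny and Roche (2014) obtain subpolynomial rates from assumptions on small ball probabilities. Hong and Linton (2016) obtain logarithmic rates and asymptotic normality for infinite order regression, using small ball assumptions together with mixing or near epoch dependence. For finite alphabets, Oliveira (2015) proves oracle inequalities without mixing.

Our starting point is Theorem 1 of Linton and Sancetta (2009), hereafter LS. It states that a kernel estimator which discounts remote lags converges to the distribution function of $Q$ uniformly. It assumes stationarity, ergodicity, continuity of $Q$ in the past, and bandwidths for which the number of neighbours diverges. Such bandwidths depend on the unknown law. LS regard continuity as the cost of a simple and uniformly consistent estimator, and they expect rates to require dependence conditions.

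We keep the form of their estimator, take a triangular kernel, and select both tuning parameters from the data. For stationary sequences in $\mathbb R^v$ we prove the following.

1. Uniform strong consistency holds as soon as the atoms of the marginals of $Q$ lie in a fixed, unknown, countable set (Theorem 1). This is weaker than continuity and allows arbitrary measurable dependence on the past.
2. Under an exponential moment and a Hölder condition with geometric memory, the same estimator has an almost sure rate that is faster than every power of $1/\log n$ (Theorem 2). Neither mixing nor small ball conditions are used, and the smoothness need not be known.
3. Over that class, the rate is optimal up to a power of $\log n$, even among geometrically mixing processes (Theorem 3).

Section 4 covers Polish state spaces, where we retain continuity. It also determines exactly when an estimator built from observed values can be uniformly consistent in $\mathbb R^v$.

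## 2 The Estimator

We observe $X_{-n},\dots,X_{-1}$, with values in $\mathbb R^v$ and coordinates $X_{t,i}$. Let $|\cdot|$ be the maximum norm and $d(z,z')=\min(|z-z'|,1)$. The past at time $t$ is $\xi_t=(X_{t-1},X_{t-2},\dots)$. It has law $\mu$ and generates $\mathcal F_{t-1}$. Pasts are compared by

$$d_\lambda(x,y)=\sum_{s\ge1}\lambda^s d(x_s,y_s),\qquad 0<\lambda<1 .$$

Let $Q_x$ be a regular conditional law of $X_0$ given $\xi_0=x$, so that $Q=Q_{\xi_0}$. For a signed measure $\nu$ write $\nu(z)=\nu\{z':z'\le z\}$ and $\|\nu\|=\sup_z|\nu(z)|$. The supremum may be restricted to points with dyadic rational coordinates, which we enumerate once and for all. An estimator is a probability measure that depends measurably on the sample.

For $n\ge8$, let $b=2^p$ be the largest power of two with $2b\le n$. Let $K(u)=(1-u)_+$. For $\gamma=(\lambda,h)$, the LS estimator based on the $b$ observations before time $t$ is

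$$P_t^\gamma=\frac{\sum_{s=1}^{b-1}w_{t,s}\,\delta_{X_{t-s}}}{\sum_{s=1}^{b-1}w_{t,s}},\qquad w_{t,s}=K\Big(\frac1h\sum_{r=1}^{b-s}\lambda^r d(X_{t-r},X_{t-s-r})\Big).\tag{1}$$

If all weights vanish, put $P_t^\gamma=\delta_{X_{t-1}}$. We select $\gamma$ from the grid $\Gamma_p$ of at most $2p^2$ pairs given by

$$\lambda\in\{l/p:1\le l<p\}\cup\{2^{-l}:1\le l\le p\},\qquad h\in\{2^{-l}:1\le l\le p\}.$$

The selection has three steps. Ties in minimizations are broken by a fixed order.

**Step 1: validation.** A *test* is a triple $e=(\gamma,\gamma',\varepsilon)$ with $\gamma,\gamma'\in\Gamma_p$ and $\varepsilon\in\{2^{-1},\dots,2^{-p}\}$. It is *active* at $t$ if $\|P_t^\gamma-P_t^{\gamma'}\|>\varepsilon$. In that case let $z_t^e$ be the first dyadic point at which $|P_t^\gamma(z)-P_t^{\gamma'}(z)|>\varepsilon$, and let $\eta_t^e$ be the sign of this difference. Let $J_e$ be the set of active times in $[-b,-1]$. The test is *retained* if $|J_e|\ge b/p^7$. Let $\tilde\gamma$ minimize over $\alpha\in\Gamma_p$ the score

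$$R(\alpha)=\max_{e\text{ retained}}\ \frac1{|J_e|}\Big|\sum_{t\in J_e}\eta_t^e\big(1\{X_t\le z_t^e\}-P_t^\alpha(z_t^e)\big)\Big|,$$

where an empty maximum is zero.

**Step 2: a pilot.** Partition $\mathbb R^v$ into dyadic cubes of side $2^{-j}$, closed on the right. The *pattern* $\pi_j(t,\ell)$ records the cubes containing $X_{t-1},\dots,X_{t-\ell}$. It also records which of the equalities $X_{t-s,i}=X_{t-s',i}$ hold, for $1\le s,s'\le\ell$ and $i\le v$. Put $\ell_1=1$. Given $\ell_j$, let $\mathcal M_j$ consist of the $2^j$ smallest $\tau\ge1$ with $\pi_j(-\tau,\ell_j)=\pi_j(0,\ell_j)$, and set

$$\ell_{j+1}=\ell_j+\max\mathcal M_j,\qquad \Pi_j=2^{-j}\sum_{\tau\in\mathcal M_j}\delta_{X_{-\tau}},\qquad \bar\Pi_k=\frac1k\sum_{j=1}^k\Pi_j .\tag{2}$$

Let $k=k_n$ be the largest integer with $\ell_{k+1}\le n$.

**Step 3: a check.** If $k=0$ or $\|P_0^{\tilde\gamma}-\bar\Pi_k\|\le k^{-1/2}$, put $\hat\gamma=\tilde\gamma$. Otherwise let $\hat\gamma$ minimize $\|P_0^\gamma-\bar\Pi_k\|$ over $\Gamma_p$. The final estimator is

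$$\hat Q_n=P_0^{\hat\gamma}.$$

Thus $\hat Q_n$ always has the form (1), and the user supplies no constants.

## 3 Main Results

Consistency rests on two conditions.

**Condition 1** *The sequence $(X_t)_{t\in\mathbb Z}$ is strictly stationary.*

**Condition 2** *There is a nonrandom countable set $Z\subset\mathbb R$ such that, almost surely, every atom of every one-dimensional marginal of $Q$ belongs to $Z$.*

Condition 2 holds if the marginals of $Q$ are continuous. It also holds if $Q$ is absolutely continuous with respect to some fixed probability measure, which need not be known. Discrete data are a special case.

**Theorem 1** *Under Conditions 1 and 2,*

$$\sup_{z\in\mathbb R^v}\big|\hat Q_n(z)-\Pr(X_0\le z\mid\mathcal F_{-1})\big|\to0\quad a.s.$$

For a rate we quantify the influence of the past.

**Condition 3** *$E\exp(c|X_0|)<\infty$ for some $c>0$. There are $L>0$, $\theta\in(0,1)$, $\beta\in(0,1]$ and a Borel set $S$ with $\mu(S)=1$ such that*

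$$\|Q_x-Q_y\|\le L\Big(\sum_{s\ge1}\theta^s|x_s-y_s|\Big)^\beta,\qquad x,y\in S .$$

This holds for causal invertible ARMA processes whose i.i.d. innovations have a bounded density and an exponential moment. It does not imply mixing: an alternating sequence with random phase satisfies it. Define

$$r_n=\exp\Big\{-\beta\sqrt{2v^{-1}\log(1/\theta)\log n}\Big\}.$$

**Theorem 2** *Under Conditions 1 and 3,*

$$\|\hat Q_n-Q\|=O\big((\log n)^{3\beta/2}r_n\big)\quad a.s.$$

*If in addition $X_0$ is bounded, then $\|\hat Q_n-Q\|=O((\log n)^{\beta/2}r_n)$ a.s.*

The corresponding lower bound holds along a single process, chosen independently of $n$.

**Theorem 3** *Fix $v,L,\theta,\beta$ and any sequence of estimators $Q_n'$. There is a geometrically $\phi$-mixing process in $[0,1]^v$, satisfying Conditions 1–3 with these constants, such that with probability at least $1/4$,*

$$\limsup_{n\to\infty}\ (\log n)^{\kappa}\,r_n^{-1}\|Q_n'-Q\|=\infty\qquad\text{for every }\kappa>\beta/2 .$$

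The upper bounds pass to regression functions.

**Corollary 1** *Let $\mathfrak G$ be the class of functions of one coordinate with total variation at most one. Theorems 1 and 2 hold, under their respective conditions, for $\sup_{g\in\mathfrak G}|\int g\,d\hat Q_n-E(g(X_0)\mid\mathcal F_{-1})|$. If $X_0$ is bounded, they hold for $|\int z\,\hat Q_n(dz)-E(X_0\mid\mathcal F_{-1})|$.*

## 4 Discussion

### 4.1 Remarks on Condition 2

The continuity assumption of LS implies Condition 2.

**Lemma 1** *Suppose there is a set $S$ with $\mu(S)=1$ such that, for every $z$, the restriction of $x\mapsto Q_x(z)$ to $S$ is continuous in the product topology. Then Condition 2 holds.*

It matters that one set $S$ serves for all $z$. Take $X_t=U+t\alpha\bmod1$, with $U$ uniform and $\alpha$ irrational. For each fixed $z$, the map $x\mapsto Q_x(z)$ is continuous almost everywhere. But $Q$ is a point mass at a value never observed, so (1) has error at least $1/2$ for every kernel and bandwidth. The assumption of LS must therefore be read with a common null set.

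Condition 2 excludes some natural models, such as a continuously distributed price that stays unchanged with positive probability. A modification of the pilot handles these. For $\tau\in\mathcal M_j$, if $X_{-\tau,i}=X_{-\tau-s,i}$ for some $1\le s\le\ell_j$, replace the $i$th coordinate of $X_{-\tau}$ in $\Pi_j$ by $X_{-s,i}$. Matching patterns have the same ties, so the result does not depend on the choice of $s$. Call the resulting average over $j\le k_n$ $Q_n^*$.

Let $\mathcal E$ be the event that, for each $i$, every atom of the $i$th marginal of $Q$ occurs among $X_{-1,i},X_{-2,i},\dots$.

**Theorem 4** *(i) Under Condition 1, $Q_n^*\to Q$ weakly a.s., and $\|Q_n^*-Q\|\to0$ a.s. on $\mathcal E$.*

*(ii) Outside $\mathcal E$, uniform convergence fails for every estimator whose $i$th marginal is carried by $X_{-1,i},\dots,X_{-n,i}$ for each $i$. This includes $Q_n^*$ and (1).*

*(iii) For every sequence of estimators $Q_n'$ on $\mathbb R$ there is a bounded stationary ergodic process with $\|Q_n'-Q\|\ge1/2$ for all $n$, a.s.*

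By (iii), stationarity and ergodicity alone cannot give uniform consistency. We claim no rate for $Q_n^*$.

### 4.2 Remarks on the State Space

LS also allow data in a metric space. There we keep continuity and finite bracketing, but we still remove ergodicity and the bandwidth condition.

Let $(\mathcal X,d)$ be Polish with $d\le1$. Let $\mathcal C$ be a countable class of Borel sets and put $\|\nu\|=\sup_{B\in\mathcal C}|\nu(B)|$. In Step 1, use $\mathcal C$ in place of the sets $\{z'\le z\}$. In Step 2, use nested countable Borel partitions of mesh at most $2^{-j}$, and ignore ties.

**Proposition 1** *Assume Condition 1 and let $\mu(S)=1$. Suppose that for each $x\in S$ and $\varepsilon>0$, the class $\mathcal C$ is covered by finitely many brackets $[B,B']$ such that $Q_x(B'\setminus B)<\varepsilon$ and the maps $y\mapsto Q_y(B)$, $y\mapsto Q_y(B')$ are continuous on $S$. Then $\|\hat Q_n-Q\|\to0$ a.s.*

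### 4.3 Remarks on Parameter Selection

LS suggest selecting $(\lambda,h)$ by past forecast performance. Step 1 does this through a sequential form of the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001). Past performance has to be converted into an almost sure statement at time zero. Stationarity is enough for this, because an event that was rare in the recent past is unlikely to occur now (Lemma 3). Related counting arguments appear in Kulkarni and Posner (1995) and Morvai et al. (1997).

Each $\Pi_j$ is an estimator of the type in Morvai et al. (1997). The nesting and averaging in (2) come from Morvai et al. (1996). We add ties to the patterns in order to find atoms at unknown locations. The pilot is very slow, but under Condition 3 the check eventually increases the error by a factor of at most three. The sample size from which this holds may be very large.

## 5 Concluding Remarks

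For Euclidean data, uniform strong consistency of the infinite order kernel estimator needs only stationarity, a restriction on atoms, and suitable tuning. Under Condition 3, rates need no mixing, and geometric mixing would not improve the constant in the exponent.

For bounded data, the upper and lower bounds differ by a factor $(\log n)^{\beta+o(1)}$, and we have not determined the exact logarithmic factor. The proofs use the Lipschitz property of $K$, so they do not cover the uniform kernel for which LS state their theorem.

## A Appendix: Proof of Main Results

Condition 1 is assumed throughout. The letter $C$ denotes finite constants that may change from line to line. Write $H_{i,c}=\{z:z_i=c\}$. An *orthant* is a product of sets of the form $\emptyset$, $\mathbb R$, $(-\infty,c)$ or $(-\infty,c]$. By monotone limits, $|\nu(B)|\le\|\nu\|$ for every orthant $B$.

We use the following fact repeatedly. Let $P$ and $P'$ be normalized mixtures of the same probability measures, with nonnegative weights $w$ and $w'$, where $\sum w'>0$. Then for every $B$,

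$$|P(B)-P'(B)|\le\frac{\sum|w-w'|}{\sum w'} .\tag{3}$$

To see this, centre the mixed measures at $P(B)$, so that the $w$-weighted sum vanishes. The same holds for integrals, and for arbitrary $P$ if $w\equiv0$.

**Lemma 2** *Let $\nu,\nu',\nu_k$ be probability measures on $\mathbb R^v$.*

*(a) For each integer $r\ge1$ there is a family $\mathcal B(\nu,r)$ of at most $(2vr)^v$ orthants such that, for all $\nu'$,*
$$\|\nu'-\nu\|\le 1/r+\max_{B\in\mathcal B(\nu,r)}|\nu'(B)-\nu(B)| .$$

*(b) Suppose $\nu_k(z)\to\nu(z)$ for all dyadic $z$, and $\liminf_k\nu_k(H_{i,c})\ge\nu(H_{i,c})$ whenever the right side is positive. Then $\|\nu_k-\nu\|\to0$.*

**Proof.** (a) In each coordinate take $\emptyset$, $\mathbb R$, and the open and closed half-lines ending at the marginal quantiles of orders $l/(vr)$, $0<l<vr$. Every $(-\infty,c]$ lies between two of these whose masses differ by at most $1/(vr)$. Their products give brackets of width at most $1/r$.

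(b) The first assumption implies weak convergence. Let $B$ be a nonempty orthant, with finite endpoints $c_i$, and let $\delta>0$. There is a closed dyadic orthant that differs from $B$ only within

$$\{|z|\ge1/\delta\}\cup\bigcup_i\{0<|z_i-c_i|\le\delta\}.$$

By the portmanteau theorem and the second assumption, the upper limit of the $\nu_k$-mass of each of these sets is at most its $\nu$-mass. These masses tend to zero with $\delta$. Hence $\nu_k(B)\to\nu(B)$, and (a) applies. ∎

**Lemma 3** *Let $(I_t)$ be a stationary zero–one sequence and $c_t=I_{t-b}+\dots+I_{t-1}$. For $\delta>0$,*

$$\Pr(I_0=1,\ c_0<\delta b)\le\delta+1/b,\qquad E\big[I_0(1+c_0)^{-1/2}\big]\le2\sqrt{EI_0/b}.$$

**Proof.** Put $V=I_1+\dots+I_b$. The $l$th time $t\in[1,b]$ with $I_t=1$ has $c_t\ge l-1$. So for nonincreasing $\varphi\ge0$,

$$b\,E[I_0\varphi(c_0)]=E\sum_{t=1}^bI_t\varphi(c_t)\le E\sum_{l=1}^V\varphi(l-1).$$

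For the two choices of $\varphi$, the last sum is at most $\delta b+1$ and $2\sqrt V$ respectively. Apply Jensen's inequality in the second case. ∎

### A.1 The pilot

Let $\mathcal G_j$ be generated by $\ell_j$ and $\pi_j(0,\ell_j)$. By induction, the event $\{\ell_j=\ell\}$ is determined by $\pi_j(0,\ell)$. Hence $\mathcal G_j$ has countably many atoms, each of the form $\{\pi_j(0,\ell)=\pi\}$. The $\mathcal G_j$ increase, and $\mathcal M_j$ is $\mathcal G_{j+1}$-measurable. Since $\ell_j\ge j$, together they generate $\mathcal F_{-1}$.

Fix an atom $\{\xi_0\in A\}$ of positive probability. We use Poincaré recurrence and the fact that an induced transformation preserves the conditional measure (Petersen, 1983, Section 2.3). They say that, given the atom, the times $\dots<t_{-1}<t_0=0<t_1<\dots$ with $\xi_t\in A$ are infinite in both directions, and $(\xi_{t_l},X_{t_l})_{l\in\mathbb Z}$ is stationary. In particular, all $\ell_j$ are finite and $k_n\to\infty$ a.s. Two further facts follow.

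**(R1)** If $\tau$ is the $l$th element of $\mathcal M_j$, then $(\xi_{-\tau},X_{-\tau})$ and $(\xi_0,X_0)$ have the same law given $\mathcal G_j$.

**(R2)** For any Borel set $B$, which may depend on the atom,

$$E\Big[\Big(\Pi_j(B)-2^{-j}\sum_{\tau\in\mathcal M_j}Q_{\xi_{-\tau}}(B)\Big)^2\ \Big|\ \mathcal G_j\Big]\le2^{-j}.$$

For (R2), stationarity allows us to replace $t_{-2^j},\dots,t_{-1}$ by $t_0,\dots,t_{2^j-1}$. For $l\ge0$ we have $\{t_l=t\}\in\mathcal F_{t-1}$. The terms $1_B(X_{t_l})-Q_{\xi_{t_l}}(B)$ are therefore orthogonal and bounded by one.

We also use the martingale strong law. If $V_j\in[0,1]$ is $\mathcal G_{j+1}$-measurable for all large $j$, then

$$\frac1k\sum_{j\le k}\big(V_j-E[V_j\mid\mathcal G_j]\big)\to0\quad a.s.\tag{4}$$

**Lemma 4** *Almost surely: (a) $\bar\Pi_k(z)\to Q(z)$ for all dyadic $z$; (b) under Condition 2, $\|\bar\Pi_k-Q\|\to0$; (c) under Condition 3, $\|\bar\Pi_k-Q\|=O(1/k)$.*

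**Proof.** (a) The variable $V_j=\Pi_j(z)$ is $\mathcal G_{j+1}$-measurable for large $j$. By (R1) and martingale convergence, $E[V_j\mid\mathcal G_j]=\Pr(X_0\le z\mid\mathcal G_j)\to Q(z)$. Apply (4).

(b) Fix $i$, $c\in Z$ and $s\ge1$, and let $V_j=\Pi_j\{z:z_i=X_{-s,i}\}$. Since patterns record ties, $V_j$ is $\mathcal G_{j+1}$-measurable for $j\ge s$. It equals $\Pi_j(H_{i,c})$ on $\{X_{-s,i}=c\}$, so (R1) gives

$$\big|E[V_j\mid\mathcal G_j]-\Pr(X_{0,i}=c\mid\mathcal G_j)\big|\le\Pr(X_{-s,i}\ne c\mid\mathcal G_j).$$

On $\{X_{-s,i}=c\}$ the right side tends to zero a.s., and (4) gives $\bar\Pi_k(H_{i,c})\to Q(H_{i,c})$.

By Poincaré recurrence, the probability that $X_{0,i}=c$ while $X_{-s,i}\ne c$ for all $s\ge1$ is zero. So $Q(H_{i,c})=0$ a.s. on the event that $c$ has never occurred in coordinate $i$. As $Z$ is countable, Lemma 2(b) applies.

(c) Let $Q^j=E[Q\mid\mathcal G_j]$, and let $\xi'$ be a conditionally independent copy of $\xi_0$ given $\mathcal G_j$. Both have law $\mu$, and their first $j$ entries differ by at most $2^{-j}$. Jensen's inequality and $E|X_0|<\infty$ give

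$$E\|Q-Q^j\|\le E\|Q_{\xi_0}-Q_{\xi'}\|\le C(2^{-j}+\theta^j)^\beta .$$

By (R1), the same bound holds with $Q_{\xi_{-\tau}}$ in place of $Q$. Apply Lemma 2(a) to $Q^j$ on each atom, and (R2) to each resulting orthant. This gives

$$E\|\Pi_j-Q\|\le1/r+(2vr)^v2^{-j/2}+C(2^{-j}+\theta^j)^\beta .$$

With $r=\lceil2^{j/(4v)}\rceil$ the right side is summable. Hence $\sum_j\|\Pi_j-Q\|<\infty$ a.s. ∎

### A.2 Consistency

The next lemma shows that the grid contains a good kernel estimator, whatever the dependence on the past. Its covering step is that of Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

**Lemma 5** *Let $\mathcal H$ be a countable class of Borel sets. Almost surely there are $\gamma(p)\in\Gamma_p$ with $P_0^{\gamma(p)}(B)\to Q(B)$ for all $B\in\mathcal H$.*

**Proof.** Invariant events coincide a.s. with events in $\mathcal F_{-1}$. Thus $x\mapsto Q_x$ is also a conditional law under almost every ergodic component, and we may assume ergodicity. Put $f_B(x)=Q_x(B)$ and

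$$A_\gamma f(x)=\frac{\int K(d_\lambda(x,y)/h)f(y)\,\mu(dy)}{\int K(d_\lambda(x,y)/h)\,\mu(dy)} .$$

The denominator is positive on the support of $\mu$.

Fix $\gamma$ and $B$. By the ergodic theorem, $b^{-1}\sum_{t=-b}^{-1}K(d_\lambda(x,\xi_t)/h)1_B(X_t)$ converges a.s. to the numerator of $A_\gamma f_B(x)$ for all $x$ in a countable dense set. These functions of $x$ are all $1/h$-Lipschitz, so the convergence holds for every $x$, including $x=\xi_0$. The denominator is treated in the same way. The truncation of distances in (1) changes the weights by a total that is bounded in $b$. Therefore

$$P_0^\gamma(B)\to A_\gamma f_B(\xi_0)\quad a.s.\text{ as }p\to\infty.\tag{5}$$

Now fix $m\ge1$ and a Borel function $0\le f\le1$. Let $f_m$ be its conditional expectation under $\mu$ given the first $m$ lags. Take $\lambda=4^{-l}$ and $h=\lambda^{m+1/2}$. We claim that

$$A_\gamma f\to f_m\quad\text{in }L^1(\mu)\text{ as }l\to\infty.\tag{6}$$

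Put $|x|_*=\sum_{s\le m}\lambda^s|x_s|$ and $K^\circ(x,y)=K(|x-y|_*/h)$. Let $A^\circ$ be the associated averaging operator and $D(x)=\int K^\circ(x,y)\mu(dy)$ its denominator. Since $h<\lambda^m$, replacing $|x_s-y_s|$ by $d(x_s,y_s)$ does not change $K^\circ$. The remaining lags contribute at most $\lambda^{m+1}/(1-\lambda)$ to $d_\lambda$, so

$$0\le K^\circ(x,y)-K(d_\lambda(x,y)/h)\le\frac{\sqrt\lambda}{1-\lambda}\,1\{|x-y|_*\le h\}.$$

In any norm on $\mathbb R^{mv}$, a ball of radius $h$ is covered by $9^{mv}$ balls of radius $h/4$. If $x$ lies in such a small ball $O$, then $D(x)\ge\mu(O)/2$. Hence, for every $y$,

$$\int\frac{1\{|x-y|_*\le h\}}{D(x)}\,\mu(dx)\le2\cdot9^{mv}.$$

By (3) and Fubini's theorem, $\int|A_\gamma f-A^\circ f|\,d\mu\le2\cdot9^{mv}\sqrt\lambda/(1-\lambda)\to0$. The last display also bounds the norm of $A^\circ$ on $L^1(\mu)$, uniformly in $l$.

If $K^\circ(x,y)>0$, then $|x_s-y_s|\le\sqrt\lambda$ for $s\le m$. So $A^\circ g\to g$ in $L^1(\mu)$ for bounded uniformly continuous functions $g$ of the first $m$ lags, and by density for $g=f_m$. Since $K^\circ$ depends only on those lags, $A^\circ f=A^\circ f_m$. This proves (6).

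We have $f_m\to f$ in $L^1(\mu)$. We may therefore choose a pair $\gamma_j$ of negative powers of two such that $\int|A_{\gamma_j}f_B-f_B|\,d\mu\le2^{-j}$ for the first $j$ members $B$ of $\mathcal H$. With (5), almost surely,

$$\lim_j\lim_pP_0^{\gamma_j}(B)=Q(B)\qquad\text{for all }B\in\mathcal H.$$

Each $\gamma_j$ belongs to $\Gamma_p$ for large $p$. A diagonal choice on each sample path completes the proof. ∎

**Proof. [Theorem 1]** Let $\mathcal H$ consist of the closed dyadic orthants and the sets $H_{i,c}$ with $c\in Z$. Lemmas 5 and 2(b) give $\min_{\gamma\in\Gamma_p}\|P_0^\gamma-Q\|\to0$ a.s. By Step 3,

$$\|\hat Q_n-Q\|\le2\|\bar\Pi_k-Q\|+k^{-1/2}+\min_{\gamma\in\Gamma_p}\|P_0^\gamma-Q\| .\tag{7}$$

Now use Lemma 4(b) and $k_n\to\infty$. ∎

### A.3 Rates

We begin with an almost sure oracle inequality for Step 1.

**Lemma 6** *Let $\gamma_p\in\Gamma_p$ and $\rho_p\ge0$ be nonrandom, and put $\epsilon_p=E(\|P_0^{\gamma_p}-Q\|-\rho_p)_+$. Almost surely, for all large $p$,*

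$$\|P_0^{\tilde\gamma}-Q\|\le5u_p,\qquad u_p=\rho_p+p^9(\epsilon_p+b^{-1/2}).$$

**Proof.** There are at most $4p^5$ tests. Put $\Delta_t=\|P_t^{\gamma_p}-Q_{\xi_t}\|$, a stationary sequence. Consider three statements.

1. For every test $e$, $\big|\sum_{t\in J_e}\eta_t^e(1\{X_t\le z_t^e\}-Q_{\xi_t}(z_t^e))\big|\le\sqrt{bp}$.
2. Both $(\Delta_0-\rho_p)_+$ and $b^{-1}\sum_{t=-b}^{-1}(\Delta_t-\rho_p)_+$ are at most $p^2\epsilon_p$.
3. Every test that is active at time $0$ is retained.

Activity at $t$, $z_t^e$ and $\eta_t^e$ are $\mathcal F_{t-1}$-measurable. By Azuma's inequality, the first statement fails with probability at most $8p^5\exp(-p/2)$. By Markov's inequality, the second fails with probability at most $2p^{-2}$. By Lemma 3, the third fails with probability at most $4p^5(p^{-7}+2^{-p})$. These bounds are summable, so a.s. all three statements hold for large $p$.

The first two give

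$$R(\tilde\gamma)\le R(\gamma_p)\le\rho_p+p^7\big(p^2\epsilon_p+\sqrt{p/b}\big)\le u_p .$$

Let $\Delta=\|P_0^{\tilde\gamma}-P_0^{\gamma_p}\|$. If $\Delta\le2^{-p}$, then $\Delta\le u_p$. Otherwise choose a grid value $\varepsilon$ with $\Delta/2\le\varepsilon<\Delta$. The test $e=(\tilde\gamma,\gamma_p,\varepsilon)$ is active at $0$, hence retained. Thus

$$\varepsilon<\frac1{|J_e|}\sum_{t\in J_e}\eta_t^e\big(P_t^{\tilde\gamma}(z_t^e)-P_t^{\gamma_p}(z_t^e)\big)\le R(\tilde\gamma)+R(\gamma_p)\le2u_p .$$

In both cases $\Delta\le4u_p$. Finally, $\Delta_0\le u_p$ by the second statement. ∎

Next we bound the error for fixed tuning. The centre $\xi_0$ of the kernel depends on the responses being averaged, so the martingale bound must hold for all possible centres.

**Lemma 7** *Let $\gamma=(\lambda,h)\in\Gamma_p$, and let $S'$ be a nonempty Borel set of pasts. Let $N(u)$ be the least number of Borel sets of $d_\lambda$-diameter at most $u$ that partition $S'$. Put*
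$$\omega=\sup\{\|Q_x-Q_y\|:x,y\in S',\ d_\lambda(x,y)\le h\}.$$
*Then, with $C$ depending only on $v$,*

$$E\big(\|P_0^\gamma-Q\|-2\omega\big)_+\le C\sqrt{\frac{(p^2+\log N(h/b))\,N(h/4)}{b}}+(b+1)\Pr(\xi_0\notin S').$$

**Proof.** We may assume $N(h/b)<\infty$. Choose one point, called a centre, in each cell of a minimal partition at scale $h/b$. For a centre $y$ and a set $B$, put

$$K_t(y)=K(d_\lambda(y,\xi_t)/h),\qquad W(y)=\sum_{t=-b}^{-1}K_t(y),\qquad Y(y,B)=\sum_{t=-b}^{-1}K_t(y)\big(1_B(X_t)-Q_{\xi_t}(B)\big).$$

Hoeffding's lemma and $K_t^2\le K_t$ give $E\exp(aY-a^2W/8)\le1$ for all real $a$. Let

$$\Lambda=\log\big(2(p+1)\,b\,(2vb)^vN(h/b)\big).$$

By a union bound, with probability at least $1-1/b$ we have $|Y(y,B)|\le\Lambda/a+aW(y)/8$ for all centres $y$, all $B\in\mathcal B(Q_y,b)$ and all $a\in\{1,2^{-1},\dots,2^{-p}\}$. If $W\ge\Lambda$, choose $a$ between $\frac12\sqrt{\Lambda/W}$ and $\sqrt{\Lambda/W}$. Otherwise use $|Y|\le W$. In both cases,

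$$|Y(y,B)|\le3\sqrt{\Lambda W(y)} .\tag{8}$$

Work on the event that (8) holds and $\xi_{-b},\dots,\xi_0\in S'$. Let $y$ be the centre of the cell containing $\xi_0$, write $W=W(y)$, and set $w_{0,b}=0$. Since $1-\lambda\ge1/p$ and $h\ge2^{-p}$,

$$\sum_{s=1}^b|w_{0,s}-K_{-s}(y)|\le2+\sum_{r\ge1}\min\big(1,\ p2^pe^{-r/p}\big)\le Cp^2 .$$

Here the term $2$ accounts for $s=b$ and for moving the centre, and the series accounts for truncating the distances.

Whenever $K_t(y)>0$ we have $\|Q_{\xi_t}-Q_y\|\le\omega$. Also $\|Q_y-Q\|\le\omega$. If $W>0$, then (3), Lemma 2(a) and (8) yield

$$\|P_0^\gamma-Q\|\le\frac{Cp^2}W+\frac1b+3\sqrt{\frac\Lambda W}+2\omega .$$

The left side never exceeds one. So, whether or not $W>0$,

$$(\|P_0^\gamma-Q\|-2\omega)_+\le C\sqrt{(p^2+\Lambda)/(1+W)} .$$

Now take a minimal partition at scale $h/4$. If $\xi_t$ lies in the same cell as $\xi_0$, then $d_\lambda(y,\xi_t)\le h/2$. So $W$ is at least half the number of such $t\in[-b,-1]$. Apply Lemma 3 to each cell and sum using the Cauchy–Schwarz inequality. The expectation of $(1+W)^{-1/2}$ over our event is then at most $C\sqrt{N(h/4)/b}$. The complementary event has probability at most $1/b+(b+1)\Pr(\xi_0\notin S')$. ∎

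**Proof. [Theorem 2]** Let $S'=\{x\in S:|x_s|\le A(p+s)\text{ for all }s\}$ and $M=p$. For a large constant $A\ge1$, the exponential moment gives $\Pr(\xi_0\notin S')=O(b^{-2})$. If $X_0$ is bounded, use instead the constraints $|x_s|\le A$ and put $M=1$.

Let $a=\log(1/\theta)$ and $\lambda=\lceil\theta p\rceil/p$. Then $\lambda\ge\theta$ and $\log(1/\lambda)=a+O(1/p)$. For $x,y\in S'$ and $s\le p$, we have $|x_s-y_s|\le CM\,d(x_s,y_s)$. Splitting the sum in Condition 3 at $s=p$ gives

$$\omega\le C\big(M(h+\theta^p)\big)^\beta .\tag{9}$$

We next bound $N(u)$ for small $u\ge4^{-p}$. Let $m$ be the least integer with $\lambda^{m+1}/(1-\lambda)\le u/2$. Then $m\le C\log(1/u)\le Cp$, and $\lambda^m/u$ is bounded away from zero. Each lag $s\le m$ ranges over a cube of side at most $CM$. Divide that cube into at most $(CMm\lambda^s/u)^v$ cubes of side at most $u/(2m\lambda^s)$. The resulting cells have $d_\lambda$-diameter at most $u$, and

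$$\log N(u)\le v\sum_{s\le m}\Big(\log\frac{CMm}u-s\log\frac1\lambda\Big)\le\frac{v\log^2(CMm/u)}{2\log(1/\lambda)} .\tag{10}$$

Put $T=\sqrt{2a\log b/v}$, which is of order $\sqrt p$. Let $h$ be the largest power of two not exceeding $D_0M\sqrt p\,e^{-T}$, where $D_0\ge2$ is a constant. Then $\gamma_p=(\lambda,h)$ belongs to $\Gamma_p$ for large $p$, and (10) gives $\log N(h/b)=O(p^2)$.

For $u=h/4$ we have $m\le C\sqrt p$, with $C$ independent of $D_0$. Choose $D_0$ so large that $\log(CMm/u)\le T-4a/v$ in (10). Then

$$\log N(h/4)\le\big(1+O(1/p)\big)\frac v{2a}\Big(T-\frac{4a}v\Big)^2=\log b-4T+O(1).$$

Take $\rho_p=2\omega$. Lemma 7 gives $\epsilon_p=O(pe^{-2T})$, so $p^9(\epsilon_p+b^{-1/2})=o(e^{-T})$. Since $\theta^p=o(h)$, Lemma 6 and (9) give

$$\|P_0^{\tilde\gamma}-Q\|=O\big((M\sqrt p\,e^{-T})^\beta\big)\quad a.s.$$

As $n/4<b\le n/2$, we have $e^{-\beta T}/r_n\to1$. This is the stated rate for $P_0^{\tilde\gamma}$.

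It remains to treat Step 3. By Lemma 4(c), eventually $\|\bar\Pi_k-Q\|\le k^{-1/2}/2$. If the check then rejects $\tilde\gamma$, we have $\|P_0^{\tilde\gamma}-Q\|\ge\|\bar\Pi_k-Q\|$, and so

$$\|\hat Q_n-Q\|\le\|P_0^{\tilde\gamma}-\bar\Pi_k\|+\|\bar\Pi_k-Q\|\le3\|P_0^{\tilde\gamma}-Q\| .\qquad∎$$

**Proof. [Theorem 3]** We use random signs at many scales, as in the individual lower bounds of Györfi et al. (2002, Chapter 3).

For $m\ge1$ and $s\le m$, put $q_s=\lceil\theta^{s-m}\rceil\le2\theta^{s-m}$. Partition the sequences $u=(u_1,u_2,\dots)$ with entries in $[0,1]^v$ by cutting each coordinate of $u_s$ into $q_s$ equal intervals, for $s\le m$. This gives $N_m=\prod_sq_s^v\ge\theta^{-vm(m-1)/2}$ cells. Give each cell a sign, and let $\sigma_m(u)$ be the sign of the cell containing $u$. Put

$$\psi_m(u)=\min_{s\le m,\ i\le v}\theta^s\operatorname{dist}(u_{s,i},q_s^{-1}\mathbb Z),\qquad f=c_0\sum_{j\ge1}2^{-j}\sigma_{m_j}\psi_{m_j}^\beta,$$

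where $m_j=2^{j^2}$ and $c_0=\min(L/2,1)$. Then $|f|\le1$.

Write $\varrho=\sum_s\theta^s|u_s-u_s'|$. Always $|\psi_m(u)-\psi_m(u')|\le\varrho$. If $u$ and $u'$ lie in different cells, a grid point separates them, so $\psi_m(u)$ and $\psi_m(u')$ are both at most $\varrho$. Hence $|f(u)-f(u')|\le2c_0\varrho^\beta$.

Let the variables $U_t$ and $V_t$ be independent and uniform on $[0,1]^v$ and $[0,1]$ respectively. Set $\zeta_t=1$ if $V_t\le(1+f(U_{t-1},U_{t-2},\dots))/2$, and $\zeta_t=-1$ otherwise. Obtain $X_t$ from $U_t$ by replacing its first coordinate with $(1+\zeta_tU_{t,1})/2$.

The process $(X_t)$ is stationary, and $U_t$ is a 2-Lipschitz function of $X_t$. Its conditional law has density $1+f$ on the half of the cube with $z_1>1/2$, and $1-f$ on the other half. Two such laws, with values $f$ and $f'$, are at distance $|f-f'|/2$. So Conditions 2 and 3 hold.

Replacing $(U_t,V_t)_{t\le0}$ by an independent copy changes the value of $f$ at time $t\ge1$ by at most $C\theta^{\beta t}$. Given the variables up to time $0$, the probability that some $X_t$ with $t\ge l$ changes is therefore at most $C\theta^{\beta l}$. This gives geometric $\phi$-mixing.

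Now draw all the signs independently and fairly. Fix $j$, write $m=m_j$, and let $n=n_j=\lfloor\theta^{-vm(m-1)/2}/4\rfloor$. For $t<0$, the $U$-pasts at times $t$ and $0$ share a cell with probability exactly $1/N_m$. This follows by integrating out $U_{-1},\dots,U_{-m}$ in that order. Also, a union bound over $(s,i)$ gives

$$\Pr\big\{\psi_m(U_{-1},U_{-2},\dots)<\theta^m/(16mv)\big\}\le1/4 .$$

So with probability at least $1/2$, the current cell was not visited at times $-n,\dots,-1$, and the current value of $\psi_m$ is at least $\theta^m/(16mv)$. This event depends only on $(U_t)$.

On this event, reversing the sign of the current cell leaves the sample unchanged and moves $Q$ by $c_02^{-j}\psi_m^\beta$. For at least one of the two signs, the error is at least half of that. Therefore

$$\Pr\Big\{\|Q'_{n}-Q\|\ge c_02^{-j-1}\Big(\frac{\theta^m}{16mv}\Big)^\beta\Big\}\ge\frac14 .$$

By the reverse Fatou lemma, these events occur for infinitely many $j$ with probability at least $1/4$. By Fubini's theorem, the same holds for some fixed choice of signs.

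Finally, $\log n=\frac12vm(m-1)\log(1/\theta)+O(1)$, so $r_n\le\theta^{\beta(m-1)}$ for large $j$. On the displayed event, $(\log n)^\kappa r_n^{-1}\|Q_n'-Q\|$ is thus at least a positive constant times $2^{-j}m_j^{2\kappa-\beta}$. This diverges for every $\kappa>\beta/2$. ∎

**Proof. [Corollary 1]** Write $g$ as a difference of increasing functions whose total increases sum to at most one. Up to a constant, each is an integral of indicators of open or closed half-lines. Hence $|\int g\,d(\hat Q_n-Q)|\le\|\hat Q_n-Q\|$. On a bounded range, each coordinate function agrees with a multiple of such a $g$. ∎

### A.4 Results of Section 4

**Proof. [Lemma 1]** Let $F_x$ be the $i$th marginal distribution function of $Q_x$. For each $c$, the map $x\mapsto F_x(c)$ is a supremum of continuous functions on $S$, hence lower semicontinuous.

Let $x\in S$ and let $c$ be an atom of $F_x$. Choose a rational $u\in(F_x(c-),F_x(c))$, so that $F_x^{-1}(u)=c$. There is a member $O$ of a countable base of $S$, containing $x$, on which $F_y(c)>u$. On $O$ we have $F_y^{-1}(u)\le c$, so $c=\sup_{y\in O}F_y^{-1}(u)$. There are only countably many triples $(i,u,O)$. ∎

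**Proof. [Theorem 4]** (i) The replacement keeps each point of $\Pi_j$ in its dyadic cube of side $2^{-j}$. So Lemma 4(a) holds for $Q_n^*$, which gives weak convergence.

Fix $i$ and $s$. For $j\ge s$, the modified $\Pi_j$ gives the set $\{z:z_i=X_{-s,i}\}$ mass at least

$$V_j=2^{-j}\#\{\tau\in\mathcal M_j:X_{-\tau,i}=X_{-\tau-s,i}\}.$$

This variable is $\mathcal G_{j+1}$-measurable. By (R1) and martingale convergence,

$$E[V_j\mid\mathcal G_j]=\Pr(X_{0,i}=X_{-s,i}\mid\mathcal G_j)\to Q\{z:z_i=X_{-s,i}\}\quad a.s.$$

By (4), the hypotheses of Lemma 2(b) hold a.s. on $\mathcal E$.

(ii) A marginal atom of mass $q>0$ that receives no mass from the estimator forces an error of at least $q/2$.

(iii) Let $X_t=g(U+t\alpha\bmod1)$, with $U$ uniform, $\alpha$ irrational and $g$ continuous on the circle. This process is bounded, stationary and ergodic. Along positive integers $s$ with $s\alpha\to0$ modulo one, $X_{-s}\to X_0$. Hence $Q=\delta_{X_0}$.

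Draw $g$ as a Brownian bridge independent of $U$. Given $U$ and the sample, $X_0$ is nondegenerate Gaussian. So a.s. no $Q_n'$ has an atom at $X_0$, and then $\|Q_n'-Q\|\ge1/2$ for all $n$. Fubini's theorem gives a fixed $g$ with this property. ∎

**Proof. [Proposition 1]** A finite bracket family chosen for $(x,\varepsilon)$ has $Q_y$-widths below $\varepsilon$ for all $y$ in a neighbourhood of $x$ in $S$. For each rational $\varepsilon>0$, countably many such neighbourhoods cover $S$. Let $\mathcal H$ be the countable class of the corresponding endpoints. For $x\in S$, convergence to $Q_x$ on $\mathcal H$ implies uniform convergence on $\mathcal C$.

Almost surely, the pasts $\xi_{-\tau}$ with $\tau\in\mathcal M_j$ lie in $S$ and within $d_{1/2}$-distance $2^{1-j}$ of $\xi_0$. Continuity, (R2) and the Borel–Cantelli lemma give $\Pi_j(B)\to Q(B)$ a.s. for all $B\in\mathcal H$. So $\|\bar\Pi_k-Q\|\to0$.

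The reduction to ergodic components and the proof of (5) hold in any Polish space. For $\gamma_j=(1/2,2^{-j})$, continuity gives $A_{\gamma_j}f_B(\xi_0)\to Q(B)$ for all $B\in\mathcal H$. The diagonal choice in Lemma 5 then gives $\min_{\gamma\in\Gamma_p}\|P_0^\gamma-Q\|\to0$ a.s. Inequality (7) completes the proof. ∎

## References

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Annals of Probability* 20, 901–941.

Chagny, G. and A. Roche (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electronic Journal of Statistics* 8, 2352–2404.

Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.

Devroye, L. and T. J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics* 8, 231–239.

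Györfi, L., M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hong, S. Y. and O. Linton (2016). Asymptotic properties of a Nadaraya–Watson type estimator for regression functions of infinite order. arXiv:1604.06380.

Kulkarni, S. R. and S. E. Posner (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory* 41, 1028–1039.

Linton, O. and A. Sancetta (2009). Consistent estimation of a general nonparametric regression function in time series. *Journal of Econometrics* 152, 70–78.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics* 6, 1745–1778.

Morvai, G., S. Yakowitz and P. Algoet (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Transactions on Information Theory* 43, 483–498.

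Morvai, G., S. Yakowitz and L. Györfi (1996). Nonparametric inference for ergodic, stationary time series. *Annals of Statistics* 24, 370–379.

Oliveira, R. I. (2015). Stochastic processes with random contexts: a characterization and adaptive estimators for the transition probabilities. *IEEE Transactions on Information Theory* 61; arXiv:1309.2819.

Ornstein, D. (1978). Guessing the next output of a stationary process. *Israel Journal of Mathematics* 30, 292–296.

Petersen, K. (1983). *Ergodic Theory*. Cambridge University Press.

Spiegelman, C. and J. Sacks (1980). Consistent window estimation in nonparametric regression. *Annals of Statistics* 8, 240–246.

Yakowitz, S., L. Györfi, J. Kieffer and G. Morvai (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *Journal of Multivariate Analysis* 71, 24–41.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.
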